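\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amssymb,mathtools,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\e}{\varepsilon}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\ud}{\mathsf{d}}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\Eat}{E_{\mathrm{at}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Time scale separation: dimension and resonance]{Time scale separation for Schur stable autoregressive processes: dimension and resonance}
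\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a Schur stable autoregressive process with Gaussian noise, the Wasserstein distance to equilibrium is given to leading order by the difference of the means. For dyadic coin tossing it is not. We identify the obstructions to this separation of time scales, measured uniformly over linear observables, for non-degenerate processes in $\bR^d$ with a finite $r$-th moment, $r\geq1$. Separation forces the stationary law to have full information dimension and excludes an arithmetic resonance. The two conditions are also sufficient under a hypothesis on the zeros of the characteristic function of the noise. It holds for all linear images of independent scalar innovations, each of which has an exponential moment or is not purely atomic. Without that hypothesis, the conditions give separation for the empirical mean of two independent copies. For $\mathsf{AR}(1)$ processes with finitely many noise values we obtain an explicit criterion. In particular, coin tossing separates for every rational or transcendental coefficient in $(1/2,1)$.
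\end{abstract}

\maketitle

\section{\textbf{Introduction}}

A scalar computation shows what is at stake. Let
\[
X_t(x)=qX_{t-1}(x)+\eta_t,\qquad X_0(x)=x,\qquad 0<|q|<1,
\]
where the $\eta_t$ are i.i.d., centered and square integrable, and let $X_\infty$ be the limit in law. The squared Wasserstein-$2$ distance splits into a mean component and a noise component,
\begin{equation}\label{eq:intro}
\cW_2^2(X_t(x),X_\infty)=q^{2t}x^2+q^{2t}\delta(t)^2,
\qquad \delta(t):=|q|^{-t}\,\cW_2(X_t(0),X_\infty).
\end{equation}
Barrera, da Costa and H\"ogele \cite{BCH} evaluate \eqref{eq:intro} in two cases. For Gaussian noise $\delta(t)$ is of order $|q|^t$, so that the time scales separate and only the mean matters. For $q=1/2$ and fair coin tosses $\eta_t=\pm1/2$ they find $\delta(t)^2=1/3$ for all $t$. They extend the first behavior, with explicit exponential rates, to multivariate Gaussian and isotropic stable models through their ergodic interpolation condition. The second behavior is presented as the one to expect in general.

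What is it in the second example that keeps $\delta(t)$ away from zero? It is not the discreteness of the noise. We shall see that the same coin gives $\delta(t)\to0$ for $q=2/3$, although not for $q=(\sqrt5-1)/2$. Nor is it a lack of smoothness of $X_\infty$. Separation can fail when $X_\infty$ has a density of class $C^k$, for any $k$, and it can hold when $X_\infty$ is singular.

Our main result, Theorem~\ref{thm:main}, is the equivalence
\begin{equation}\label{eq:slogan}
\text{separation}\quad\Longleftrightarrow\quad
X_\infty\text{ has full dimension and there is no resonance}.
\end{equation}
It concerns non-degenerate processes in $\bR^d$ with any invertible Schur stable matrix, Jordan blocks included, and any order $r\geq1$ for which the noise has a finite moment. The implication from right to left uses Hypothesis~\ref{hyp:zeros} on the zeros of the characteristic function, which all the examples of noise just mentioned satisfy. Without it we prove this implication for the empirical mean of two or more copies. If the noise has no purely atomic invariant quotient, separation always occurs (Theorem~\ref{thm:nonatomic}).

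For finitely many noise values, and under the same hypothesis, every full-dimensional counterexample is of the kind found in \cite{BCH}: some linear quotient of the process has an integer inverse matrix and lattice noise (Theorem~\ref{thm:finite}). In dimension one, the recent dimension formula for self-similar measures \cite{KK,OpenAI} turns this into an explicit criterion (Corollary~\ref{cor:AR1}). In contrast to \cite{BCH}, we give no rate for $\delta(t)\to0$. Example~\ref{ex:three} shows that $\delta(t)$ may tend to zero without being summable.

We know of no earlier characterization of separation, but the tools have a history. Chen and Niles-Weed \cite{CNW} study the dominance of the mean under strong Gaussian smoothing. Here the smoothing comes from a random walk with geometrically growing, possibly discrete steps. We study it through bounded space-time harmonic functions, as in Derriennic \cite{Der} and Connes and Woods \cite{CW}, and we use an overlap idea of Mineka \cite{Min}. The link between full dimension and local uniformity is central to Hochman's work \cite{Hoc}, and our use of Gaussian smoothed entropy follows Breuillard and Varj\'u \cite{BV}. Resonances go back to Erd\H{o}s \cite{Erd}. The arithmetic Lemma~\ref{lem:arith} is in substance a theorem of Feng and Yi \cite[Theorem~1.13]{FY}; we prove the form we need. The main new step is a deconvolution. Full dimension makes the \emph{stationary} law locally uniform, and this property has to be transferred to the law of $X_t(x)$ across the zeros of the Fourier transform.

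Section~\ref{s:setup} contains the hypotheses and Section~\ref{s:results} the results. Appendix~\ref{a:tools} develops the tools, and Appendix~\ref{a:proofs} completes the proofs.

\medskip
\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The space $L^1_0$ consists of the $f\in L^1(\bR^d)$ with $\int f=0$. We put $\widehat f(u)=\int e^{\ii\ip ux}f(x)\,\ud x$, and likewise for measures, and $f^y=f(\cdot-y)$. Shannon entropy, differential entropy, mutual information and relative entropy are $H$, $\ent$, $I$ and $D$.

\section{\textbf{The setup}}\label{s:setup}

\subsection{\textbf{The autoregressive model}}
Let $\eta,\eta',\eta_j$, $j\in\bZ$, be i.i.d.\ vectors in $\bR^d$ with law $\nu$, and let
\[
X_t(x)=\cQ X_{t-1}(x)+\eta_t,\qquad X_0(x)=x\in\bR^d .
\]
In the notation of \cite{BCH}, $\eta_t=\Sigma\xi_t$.

\begin{hypothesis}[Schur stability and moment]\label{hyp:stable}
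The spectral radius of $\cQ\in\bR^{d\times d}$ is less than one, and $\bE[|\eta|^r]<\infty$ for a fixed $r\geq1$.
\end{hypothesis}

Then $X_t(x)$ converges in law to $X_\infty=\sum_{j\geq0}\cQ^j\eta_{-j}$. We call its law $\mu$ and its mean $m$.

\begin{hypothesis}[Non-degeneracy]\label{hyp:nondeg}
The matrix $\cQ$ is invertible, and $\mu$ is not carried by an affine hyperplane.
\end{hypothesis}

Singular matrices are treated in Subsection~\ref{ss:euclid}. Throughout,
\[
A:=\cQ^{-1},\qquad L:=A^T,\qquad\text{so that}\qquad
\widehat\mu(u)=\prod_{j\geq0}\widehat\nu(L^{-j}u).
\]
The product converges absolutely, so it vanishes only if a factor does.

\begin{remark}\label{rem:rec}
A linear recurrent sequence that tends to zero involves only characteristic roots in the open unit disc, and decays exponentially. The sequence $(\ip{L^ju}{a})_{j\in\bZ}$ satisfies a recurrence of order $d$ with all roots outside the closed disc. It therefore vanishes identically if it has $d$ consecutive zeros or tends to zero as $j\to+\infty$. If this happens almost surely for $a=\eta-\eta'$, then $\ip u{X_\infty}$ is constant, and so $u=0$.
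\end{remark}

\subsection{\textbf{Separation of time scales}}

\begin{definition}
Let $\delta_r(t):=\cW_r(A^tX_t(m),A^tX_\infty)$, where $\cW_r$ is the Wasserstein distance of order $r$. The process \emph{separates} if $\delta_r(t)\to0$ as $t\to\infty$.
\end{definition}

We have $X_t(x)=X_t(m)+\cQ^t(x-m)$ and $\bE[X_t(m)]=m$. Jensen's inequality and the triangle inequality thus give, for all $x\in\bR^d$ and all $B\in\bR^{\ell\times d}$,
\begin{equation}\label{eq:B}
0\leq \cW_r(BX_t(x),BX_\infty)-|B\cQ^t(x-m)|\leq\delta_r(t)\,\|B\cQ^t\|.
\end{equation}
Equality holds on the right for $B=A^t$ and $x=m$. So $\delta_r(t)$ is the best constant in \eqref{eq:B}, and separation says that the mean gives the leading order uniformly over linear observables.

\subsection{\textbf{Dimension, resonances and lattice factors}}

\begin{definition}\hfill
\begin{enumerate}
\item The law $\mu$ has \emph{full dimension} if $H(\lfloor X_\infty/\e\rfloor)/\log(1/\e)\to d$ as $\e\to0$.
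\item A \emph{resonance} is a vector $u\neq0$ with $\sum_{j\geq0}(1-|\widehat\nu(L^ju)|)<\infty$.
\item A \emph{lattice factor} is a linear surjection $P:\bR^d\to\bR^k$, $k\geq1$, such that $PA=MP$ for an integer matrix $M$ and $P(\eta-\eta')\in\bZ^k$ almost surely.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:lattice}
A lattice factor exists if and only if some $u\neq0$ has $|\widehat\nu(L^ju)|=1$ for all $j\geq0$. Given $P$, take $u=2\pi P^Te_1$. Conversely, such vectors form, together with $0$, a closed group $\Lambda$ with $L\Lambda\subset\Lambda$. By Remark~\ref{rem:rec} it contains no line, so it is discrete. A basis $u_1,\dots,u_k$ of $\Lambda$ gives $Px=(\ip{u_i}{x}/2\pi)_i$. In particular, a lattice factor produces a resonance.
\end{remark}

\subsection{\textbf{The hypothesis on the zeros}}
Define the $L$-invariant linear subspace
\[
\Eat:=\{u\in\bR^d:\ \ip{L^ju}{\eta}\text{ has a purely atomic law for every }j\in\bZ\}.
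\]

\begin{hypothesis}[Flat zeros]\label{hyp:zeros}
The set $\{u\in\Eat:\widehat\nu(u)=0\}$ is covered by countably many affine hyperplanes that miss the origin.
\end{hypothesis}

\noindent\textbf{Classes of examples.}

\noindent\textbf{(1) Independent innovations.} Let $\eta=\sum_{i=1}^n\xi^{(i)}b_i$ with $b_i\in\bR^d$ and independent real $\xi^{(i)}$, each of which has an exponential moment or is not purely atomic. A sum of independent variables is purely atomic only if every summand is. Hence, for $u\in\Eat$, we have $\ip u{b_i}=0$ whenever $\xi^{(i)}$ is not purely atomic. The other innovations have analytic characteristic functions, with countably many zeros $z\neq0$. The hyperplanes $\{\ip u{b_i}=z\}$ verify Hypothesis~\ref{hyp:zeros}. The noise of $\mathsf{AR}(p)$ and $\mathsf{ARMA}(p,q)$ models is the case $n=1$.

\noindent\textbf{(2) No zeros.} The hypothesis holds if $\widehat\nu$ never vanishes, for instance if $\nu$ is infinitely divisible or has an atom of mass greater than $1/2$.

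\section{\textbf{Main results}}\label{s:results}

\subsection{\textbf{The separation criterion}}\label{ss:criterion}

\begin{theorem}[Dimension and resonance]\label{thm:main}
Assume Hypotheses~\ref{hyp:stable} and~\ref{hyp:nondeg}, and consider the statements
\begin{itemize}
\item[(a)] the process separates;
\item[(b)] $\mu$ has full dimension and there is no resonance.
\end{itemize}
\begin{enumerate}
\item Statement \textup{(a)} implies \textup{(b)}.
\item Under Hypothesis~\ref{hyp:zeros}, \textup{(a)} and \textup{(b)} are equivalent.
\item Even without Hypothesis~\ref{hyp:zeros}, \textup{(b)} implies that the empirical mean of any $n\geq2$ independent copies of the process separates.
\end{enumerate}
\end{theorem}

\begin{theorem}[Noise that is not purely atomic]\label{thm:nonatomic}
Assume Hypotheses~\ref{hyp:stable} and~\ref{hyp:nondeg}. If $\Eat=\{0\}$, then the process separates. This is the case if $\eta=\xi b$ for a vector $b$ and a real variable $\xi$ whose law is not purely atomic.
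\end{theorem}

\noindent Both theorems are proved in Appendix~\ref{a:criterion}.

\begin{remark}\hfill
\begin{enumerate}
\item Condition (b) does not involve $r$.
\item In Theorem~\ref{thm:nonatomic} the continuous part of $\xi$ may have arbitrarily small mass and may live on a set of dimension zero. The stationary law still has full dimension $d$.
\item We do not know whether Hypothesis~\ref{hyp:zeros} can be removed from Theorem~\ref{thm:main}\,(2).
\end{enumerate}
\end{remark}

Separation at a summable rate requires more than full dimension.

\begin{lemma}[Summable rates]\label{lem:summable}
Assume Hypotheses~\ref{hyp:stable} and~\ref{hyp:nondeg}. If $\sum_t\delta_r(t)<\infty$, then $\mu$ is absolutely continuous.
\end{lemma}

\noindent See again Appendix~\ref{a:criterion}.

\subsection{\textbf{Noise with finitely many values}}\label{ss:finite}

\begin{theorem}[Lattice factors]\label{thm:finite}
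Assume Hypotheses~\ref{hyp:stable}, \ref{hyp:nondeg} and~\ref{hyp:zeros}, and let $\nu$ have finite support. Then the process separates if and only if $\mu$ has full dimension and there is no lattice factor.
\end{theorem}

\noindent We prove this in Appendix~\ref{a:finite}.

\begin{corollary}[$\mathsf{AR}(1)$]\label{cor:AR1}
Let $d=1$ and $\cQ=q$ with $0<|q|<1$. Let $\eta$ be non-constant with finitely many values, and put $h:=\lim_tH(X_t(0))/t$. For every $r\geq1$, the process separates if and only if
\begin{enumerate}
\item $h\geq\log(1/|q|)$, and
\item $1/q\notin\bZ$ or the values of $\eta$ lie in no arithmetic progression.
\end{enumerate}
\end{corollary}

\begin{proof}
The self-similar measure $\mu$ is exact dimensional \cite{FH}, of dimension $\min\{1,h/\log(1/|q|)\}$ by \cite[Theorem~1.1]{KK} or \cite{OpenAI}. For an exact dimensional measure of compact support this number is also the information dimension \cite{You}. So (1) expresses full dimension, while (2) expresses the absence of a lattice factor.
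\end{proof}

\begin{example}[Coin tossing]
Let $\eta=\pm1$ with equal probabilities. Separation fails for $|q|<1/2$ by (1), and for $|q|=1/2$ by (2). It holds if $|q|>1/2$ and $q$ is not a root of a non-zero polynomial with coefficients in $\{0,\pm1\}$, since then $h=\log2$. This covers all rational and all transcendental $q$ in that range. It fails if $1/|q|$ is a Pisot number, because $u=\pi$ is then a resonance.
\end{example}

\begin{example}[Smooth limit without separation]
Let $q=1/2$ and let $\eta$ be binomial with parameters $n\geq2$ and $1/2$. Then $\mu$ is the $n$-fold convolution of the uniform law on $[0,2]$ and has a $C^{n-2}$ density. The process does not separate.
\end{example}

\begin{example}[Singular limit with slow separation]\label{ex:three}
Let $q=1/3$ and let $\eta$ be uniform on $\{0,1,\tau\}$, $\tau\neq0,1$. For rational $\tau$ condition (2) fails. For irrational $\tau$ the variable $X_t(0)$ takes $3^t$ values, so $h=\log3$ and the process separates. In the latter case $\mu$ is carried by a Lebesgue null set \cite{Ken}. By Lemma~\ref{lem:summable},
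\[
\delta_r(t)\to0\qquad\text{and}\qquad\sum_t\delta_r(t)=\infty .
\]
The noise component is thus negligible against $3^{-t}$, but it is not $O(3^{-t}t^{-1-\e})$ for any $\e>0$. This regime lies strictly between the two described in \cite{BCH}.
\end{example}

\subsection{\textbf{The Euclidean distance and the slow modes}}\label{ss:euclid}
For the single observable $B=I_d$ only the slowest modes matter. The matrix may now be singular, as it is for $\mathsf{ARMA}(p,q)$ models.

\begin{corollary}\label{cor:euclid}
Assume Hypothesis~\ref{hyp:stable}. Suppose that $\cQ$ has spectral radius $\rho>0$ and that its eigenvalues of modulus $\rho$ are semisimple. Let $P$ be the real spectral projection for these eigenvalues, with range $E$. Assume that the autoregressive process $(PX_t)$ in $E$ satisfies Hypotheses~\ref{hyp:nondeg} and~\ref{hyp:zeros}. Then
\begin{equation}\label{eq:euclid}
\cW_r(X_t(x),X_\infty)=|\cQ^t(x-m)|+o(\rho^t)\qquad\text{for all }x\in\bR^d
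\end{equation}
if and only if $PX_\infty$ has full dimension in $E$ and $(PX_t)$ has no resonance.
\end{corollary}

\begin{proof}
Put $w_t=\cW_r(X_t(m),X_\infty)$. As in \eqref{eq:B}, statement \eqref{eq:euclid} is equivalent to $w_t=o(\rho^t)$. Let $\delta^P_r$ belong to $(PX_t)$. The matrices $(\rho^{-1}\cQ|_E)^t$, $t\in\bZ$, are bounded, so $\delta_r^P(t)\leq C\rho^{-t}w_t$. Conversely, fix $n$ and couple the last $t-n$ noise terms synchronously. Since $\|\cQ^{t}(I_d-P)\|=o(\rho^t)$,
\[
w_t\leq\cW_r(\cQ^{t-n}X_n(m),\cQ^{t-n}X_\infty)\leq C\rho^t\delta^P_r(n)+o(\rho^t),
\]
with $C$ independent of $n$. Thus $w_t=o(\rho^t)$ if and only if $(PX_t)$ separates, and Theorem~\ref{thm:main} applies.
\end{proof}

\appendix

\section{\textbf{Harmonic sequences and entropy}}\label{a:tools}

Hypotheses~\ref{hyp:stable} and~\ref{hyp:nondeg} are in force from now on. Translating $\nu$ affects none of our notions, so we assume $\bE[\eta]=0$ until Appendix~\ref{a:finite}. Put
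\[
Y_t:=\sum_{j=1}^tA^j\eta_j=A^tX_t(0),\qquad
U_t:=\sum_{j\leq t}A^j\eta_j\stackrel{\mathsf d}{=}A^tX_\infty .
\]
Their laws are denoted by $\nu_t$ and $\mu_t=\mu*\nu_t$. Then $\delta_r(t)=\cW_r(\nu_t,\mu_t)$. For $f\in L^1$ the norms $\|f*\nu_t\|_1$ and $\|f*\mu_t\|_1$ are non-increasing in $t$. In either case, the $f$ for which the limit is zero form a closed ideal of $L^1$.

The spectrum $\operatorname{sp}(h)$ of a bounded function is the support of its distributional Fourier transform, normalized so that $e^{\ii\ip u\cdot}$ has spectrum $\{u\}$. We use three classical facts from Wiener's Tauberian theory, see \cite{RS}.
\begin{itemize}
\item[(W1)] A closed ideal of $L^1$ whose Fourier transforms have no common zero outside the origin contains $L^1_0$.
\item[(W2)] If $f,g\in L^1$ and $\widehat f$ has compact support on which $\widehat g$ has no zero, then $f\in g*L^1$.
\item[(W3)] If $f\in L^1$, $h\in L^\infty$ and $\int h(x+y)f(y)\,\ud y=0$ for all $x$, then $\widehat f=0$ on $\operatorname{sp}(h)$.
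\end{itemize}

A \emph{harmonic sequence} is a uniformly bounded and uniformly Lipschitz sequence of functions $h_n:\bR^d\to\mathbb C$, $n\geq0$, with
\[
h_n(x)=\bE[h_{n+1}(x+A^{n+1}\eta)].
\]
With $h_{-1}(x):=\bE[h_0(x+\eta)]$, the two \emph{shifts} $(h_{n+1}\circ A)_{n\geq0}$ and $(h_{n-1}\circ\cQ)_{n\geq0}$ are again harmonic.

\begin{lemma}[Separation is a Liouville property]\label{lem:liouville}
The following are equivalent.
\begin{itemize}
\item[(i)] The process separates.
\item[(ii)] $\|f*\nu_t\|_1\to0$ for all $f\in L^1_0$.
\item[(iii)] Every harmonic sequence is constant.
\end{itemize}
\end{lemma}

\begin{proof}
(i)$\Rightarrow$(ii). Let $w$ be a Gaussian density and $f_0=w*\mu-w$. An optimal coupling of $\nu_t$ and $\mu_t$ gives
\begin{equation}\label{eq:f0}
\|f_0*\nu_t\|_1\leq\|\nabla w\|_1\,\delta_r(t).
\end{equation}
If $\widehat f_0(u)=0$, then $\widehat\mu(u)=1$. Almost surely, $\ip{L^{-j}u}{\eta-\eta'}$ then lies in $2\pi\bZ$ for all $j\geq0$. It tends to zero, so it eventually vanishes, and $u=0$ by Remark~\ref{rem:rec}. Now apply (W1).

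(ii)$\Rightarrow$(i). We use the dynamical description of transport from \cite{BB}. Given $\e>0$, take a centered vector $Z$, bounded by some $R$, with $\cW_r(Z,X_\infty)\leq\e$. Take a centered Gaussian vector $G$ with density $w$ and $\bE[|G|^r]\leq\e^r$. With $Z,G,Y_t$ independent, let $\rho_s$ be the density of $sZ+G+Y_t$. Then $\delta_r(t)\leq3\e+\cW_r(\rho_0,\rho_1)$.

The components of $f_s:=\bE[Zw(\cdot-sZ)]$ belong to $L^1_0$. The field $v_s:=(f_s*\nu_t)/\rho_s$ is smooth, is bounded by $R$, and satisfies $\partial_s\rho_s+\operatorname{div}(v_s\rho_s)=0$. Its flow therefore carries $\rho_0$ to $\rho_s$, and
\[
\cW_r^r(\rho_0,\rho_1)\leq\int_0^1\!\!\int|v_s|^r\rho_s\,\ud x\,\ud s
\leq R^{r-1}\int_0^1\|f_s*\nu_t\|_1\,\ud s .
\]
The right-hand side tends to zero by dominated convergence.

(ii)$\Rightarrow$(iii). For $f\in L^1_0$ we have $\int fh_0=\int(f*\nu_t)h_t\to0$. So $h_0$ is constant, and by shifting so is each $h_n$.

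(iii)$\Rightarrow$(ii). Let $f\in L^1_0$ and let $w$ be a centered Gaussian density. Choose $|g_t|\leq1$ with $\int(f*w*\nu_t)g_t=\|f*w*\nu_t\|_1$, and put $h_n^t(x)=\bE[(w*g_t)(x+Y_t-Y_n)]$ for $n\leq t$. By the Arzel\`a--Ascoli theorem these functions converge locally uniformly, along a subsequence of $t$, to a harmonic sequence $(h_n)$. Hence $\lim_t\|f*w*\nu_t\|_1=\int fh_0=0$. Finally, let the covariance of $w$ tend to zero.
\end{proof}

\begin{lemma}[Full dimension is local uniformity]\label{lem:dimension}
The law $\mu$ has full dimension if and only if $\|f*\mu_t\|_1\to0$ for all $f\in L^1_0$. In that case, for every uniformly bounded and uniformly Lipschitz sequence $(g_t)$ and every $y\in\bR^d$,
\begin{equation}\label{eq:invariance}
\bE[g_t(U_t+y)]-\bE[g_t(U_t)]\to0 .
\end{equation}
\end{lemma}

\begin{proof}
All Gaussian vectors below are centered, and independent of each other and of the noise. Let $N$ be standard Gaussian and $\psi(\e)=\ent(X_\infty+\e N)$, a non-decreasing function. For $X=X_\infty/\e$ and $K=\lfloor X\rfloor$,
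\[
\ent(X+N)=H(K)+\ent(X+N\mid K)-H(K\mid X+N).
\]
The last two terms are bounded in terms of $d$, because $X-K$ is bounded and $K-\lfloor X+N\rfloor$ has a bounded second moment. So full dimension means $\psi(\e)=o(\log(1/\e))$.

Let $G$ be Gaussian with covariance $\sum_{j\geq0}\cQ^j(\cQ^j)^T$ and density $w$, and let $a_t=\ent(X_\infty+\cQ^tG)$. For some $0<b<c<1$ and all large $t$, the covariance of $\cQ^tG$ lies between $b^{2t}I_d$ and $c^{2t}I_d$. Thus $\psi(b^t)\leq a_t\leq\psi(c^t)\leq\psi(1)$, and full dimension is equivalent to $a_t=o(t)$.

By the choice of the covariance, $AG\stackrel{\mathsf d}{=}G+G'$ with $G'$ Gaussian of covariance $AA^T$. Applying $A^t$, we find
\[
a_{t-1}-a_t=\ent(U_t+G+G')-\ent(U_t+G)=I(G';U_t+G+G')=:i_t .
\]
By the data processing inequality, $i_t$ is non-increasing. So full dimension is equivalent to $i_t\to0$. With $p_t=w*\mu_t$ and $\bar p_t=\bE[p_t^{G'}]$ we have $i_t=\bE[D(p_t^{G'}\|\bar p_t)]$.

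Suppose $i_t\to0$, and let $G''$ be a copy of $G'$. Pinsker's inequality gives $\bE\|p_t^{G'}-p_t^{G''}\|_1\to0$. The Lipschitz function $y\mapsto\lim_t\|(w^y-w)*\mu_t\|_1$ thus vanishes almost everywhere, and hence everywhere. By (W1), $\|f*\mu_t\|_1\to0$ for all $f\in L^1_0$.

Conversely, suppose $\|p_t^y-p_t\|_1\to0$ for all $y$. The bound $s\log s-s+1\leq|s-1|^{3/2}$, the Cauchy--Schwarz inequality and data processing for the $\chi^2$-divergence yield
\[
D(p_t^y\|p_t)\leq\|p_t^y-p_t\|_1^{1/2}\,\chi^2(w^y\|w)^{1/2}\to0 .
\]
Moreover $D(p_t^y\|p_t)\leq D(w^y\|w)\leq C|y|^2$. Hence $i_t\leq\bE[D(p_t^{G'}\|p_t)]\to0$.

For \eqref{eq:invariance}, approximate the $g_t$ uniformly by their convolutions with one narrow Gaussian density.
\end{proof}

\begin{lemma}[Common periods]\label{lem:periods}
Let $K_0$ be the set of common periods of all terms of all harmonic sequences. Then $K_0$ is a linear subspace and $K_0^\perp\subset\Eat$.
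\end{lemma}

\begin{proof}
The set $K_0$ is a closed group. A period of $h_{n+1}$ is a period of $h_n$, so the two shifts show that $\cQ K_0=K_0$. The identity component of $K_0$ is a $\cQ$-invariant subspace that is open in $K_0$. For $y\in K_0$ it contains $\cQ^ny$ for large $n$, and therefore $y$. So $K_0$ is a subspace.

We now work in $\bR^d/K_0$ and keep the symbols $A$ and $\nu$. It suffices to show that $\nu$ is purely atomic there. Suppose that it has a non-atomic part $\nu^c$ of mass $\alpha>0$. We shall find a non-zero common period.

Partition the space into cubes $C$ of small diameter $\e$. The measure $\sum_C\nu^c|_C\otimes\nu^c|_C/\nu^c(C)$, where null cubes are omitted, has mass $\alpha$. Its marginals are at most $\nu$, and it lives on the pairs with $0<|a'-a|\leq\e$. Split it according to the first $j\geq0$ with $|A^j(a'-a)|\geq1$, and keep finitely many pieces, of total mass at least $\alpha/2$. All these $j$ are large when $\e$ is small. Repeating the construction along a rapidly decreasing sequence of $\e$, we obtain measures $\gamma_j$, $j\geq1$, with marginals at most $\nu$ and infinite total mass, such that
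\[
1\leq|A^j(a'-a)|\leq\|A\|\qquad\gamma_j\text{-almost everywhere.}
\]
By compactness there is $y\neq0$ such that
\begin{equation}\label{eq:mineka}
\sum_j\gamma_j\bigl(|A^j(a'-a)-y|<\e\bigr)=\infty\qquad\text{for every }\e>0.
\end{equation}

Let $(h_j)$ be harmonic with Lipschitz constant $1$, and fix $n$. For $j>n$ put
\[
\Delta_j(x,a)=\bE\bigl|h_j(x+Y_{j-1}-Y_n+A^ja)-h_{j-1}(x+Y_{j-1}-Y_n)\bigr|.
\]
Since $h_j(x+Y_j-Y_n)$ is a bounded martingale, $\sum_j\int\Delta_j(x,a)^2\nu(\ud a)<\infty$ for every $x$. If $|A^j(a'-a)-y|<\e$, the triangle inequality gives
\[
|h_n(x+y)-h_n(x)|\leq\e+\Delta_j(x+y,a)+\Delta_j(x,a').
\]
The last two terms are square integrable in $(j,a,a')$ with respect to the $\gamma_j$. By \eqref{eq:mineka}, the inequality holds on a set of infinite measure. So the left-hand side is at most $\e$, for every $\e>0$. Thus $y$ is a common period, a contradiction.
\end{proof}

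\section{\textbf{Proofs}}\label{a:proofs}

\subsection{\textbf{Proofs of Subsection~\ref{ss:criterion}}}\label{a:criterion}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}\,(1)}]
By Lemma~\ref{lem:liouville}, $\|f*\mu_t\|_1\leq\|f*\nu_t\|_1\to0$ for all $f\in L^1_0$. Lemma~\ref{lem:dimension} gives full dimension. Taking Fourier transforms, we also get $\prod_{j=1}^t\widehat\nu(L^jv)\to0$ for all $v\neq0$. If $u$ were a resonance, this would fail for $v=L^nu$ with $n$ large.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}\,(2)}]
Suppose that $\mu$ has full dimension and that the process does not separate. We construct a resonance.

By Lemma~\ref{lem:liouville} there are non-constant harmonic sequences. Choose one whose terms are all invariant under translation by a subspace $K$ of the largest possible dimension. A shift replaces $K$ by a subspace of the same dimension, so we may assume that $h_0$ is non-constant. Then $S:=\operatorname{sp}(h_0)\setminus\{0\}$ is non-empty. By Lemma~\ref{lem:periods} it lies in $K^\perp\cap\Eat$.

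\smallskip
\emph{Step 1: a flat piece of the spectrum.}
By \eqref{eq:invariance}, the function $x\mapsto\bE[h_0(x+U_0)]=\bE[h_t(x+U_t)]$ is constant. Applying (W3) to $f*\mu$, for all $f\in L^1_0$, shows that $\widehat\mu=0$ on $S$. So every $u\in S$ has $\widehat\nu(L^{-j}u)=0$ for some $j\geq0$. By Hypothesis~\ref{hyp:zeros}, countably many hyperplanes that miss the origin cover $S$. As $S$ is locally compact, Baire's theorem provides an open set $O\not\ni0$ and a vector $b$ with
\[
\emptyset\neq S\cap O\subset\{u:\ip ub=1\}.
\]
Apply to every $h_n$ one Fourier multiplier in $C_c^\infty(O)$ that is non-zero at a point of $S$. The new sequence, again called $(h_n)$, is harmonic and $K$-invariant. We have $h_0\neq0$, and $\operatorname{sp}(h_0)$ is a compact subset of $K^\perp\cap\{\ip ub=1\}$. In particular $b\notin K$.

\smallskip
\emph{Step 2: an eigenfunction along $b$.}
The Fourier transform of $h_0$ has finite order, so a power of $\ip ub-1$ annihilates it. Hence $s\mapsto e^{-\ii s}h_0(x+sb)$ is a bounded polynomial, that is, a constant. Replace $(h_n)$ by a locally uniform limit point, as $T\to\infty$, of the harmonic sequences $T^{-1}\int_0^Te^{-\ii s}h_n(\cdot+sb)\,\ud s$. This preserves $h_0$ and the $K$-invariance, and now
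\begin{equation}\label{eq:eigen}
h_n(x+sb)=e^{\ii s}h_n(x)\qquad\text{for all }n,x,s .
\end{equation}

\smallskip
\emph{Step 3: an eigenfunction in all directions.}
By martingale convergence and the Lipschitz bound, almost surely
\[
F_n(x):=\lim_{t\to\infty}h_t(x+Y_t-Y_n)
\]
exists for all $x$ and $n$. The random function $F_n$ is independent of $\eta_1,\dots,\eta_n$, has mean $h_n$, and satisfies $F_n(x)=F_{n+1}(x+A^{n+1}\eta_{n+1})$. For fixed $y$, the functions
\[
k_n(x):=\bE\bigl[F_n(x+y)\overline{F_n(x)}\bigr]
\]
therefore form a harmonic sequence. By \eqref{eq:eigen} it is invariant under $K+\bR b$. By the maximality of $K$ it is a constant $c(y)$. On the other hand,
\[
k_n(x+Y_n)=\bE\bigl[F_0(x+y)\overline{F_0(x)}\mid\eta_1,\dots,\eta_n\bigr].
\]
Letting $n\to\infty$ and using continuity, we see that almost surely $F_0(x+y)\overline{F_0(x)}=c(y)$ for all $x,y$. Here $c(0)=|F_0|^2>0$, because $h_0\neq0$. Thus $F_0(x+y)=F_0(x)c(y)/c(0)$. It follows that $c/c(0)$ is a continuous character $e^{\ii\ip u\cdot}$, and $\ip ub=1$ by \eqref{eq:eigen}.

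Each $F_n$ is a translate of $F_0$, so $h_n(x)=h_n(0)e^{\ii\ip ux}$. Harmonicity now reads
\[
0\neq h_0(0)=h_n(0)\prod_{j=1}^n\widehat\nu(L^ju).
\]
Since the $h_n(0)$ are bounded, $u$ is a resonance.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}\,(3)}]
The sum of $n$ copies is autoregressive with noise law $\nu^{*n}$ and satisfies Hypotheses~\ref{hyp:stable} and~\ref{hyp:nondeg}. The factor $1/n$ is irrelevant. Property (ii) of Lemma~\ref{lem:liouville} survives further convolutions, so let $n=2$. We adapt the classical Hilbert--Schmidt proof that the square of a system without eigenfunctions is ergodic.

Let $(h_t)$ be harmonic for $\nu*\nu$. Realize $(U_t)$ and an independent copy $(U_t')$ on the two factors of a product probability space, and put
\[
F_x:=\lim_{t\to\infty}h_t(x+U_t+U_t').
\]
Regard $F_x$ as the kernel of a Hilbert--Schmidt operator between the two $L^2$ spaces. The kernel of $F_xF_y^*$ at $(\omega_1,\omega_2)$ is
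\[
\lim_{t\to\infty}\bE'\bigl[h_t(x+U_t(\omega_1)+U_t')\,\overline{h_t(y+U_t(\omega_2)+U_t')}\bigr].
\]
By \eqref{eq:invariance} it depends on $(x,y)$ only through $x-y$. In particular the compact operator $F_xF_x^*$ does not depend on $x$, and by symmetry neither does $F_x^*F_x$.

Let $P_\lambda$ and $P_\lambda'$ be their eigenprojections for an eigenvalue $\lambda>0$. The continuous curve $x\mapsto P_\lambda F_x=F_xP_\lambda'$ lies in a finite-dimensional space, and its inner products $\mathsf{Trace}(P_\lambda F_xF_y^*)$ depend only on $x-y$. It is thus an orbit of a finite-dimensional unitary representation of $\bR^d$, hence a trigonometric polynomial. The series $F_x=\sum_\lambda P_\lambda F_x$ converges in $L^2$ uniformly in $x$. So $x\mapsto F_x$ is almost periodic.

Suppose that its Bohr coefficient $F^u$ at some $u\neq0$ does not vanish. Let $\mathcal F_t$ be generated by both noises up to time $t$. Averaging the identity $\bE[F_x\mid\mathcal F_t]=h_t(x+U_t+U_t')$ against $e^{-\ii\ip ux}$ gives
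\[
\bE[F^u\mid\mathcal F_t]=\beta_te^{\ii\ip u{U_t+U_t'}}
\]
with bounded constants $\beta_t$. These are non-zero for large $t$, and $\beta_t=\beta_{t+1}\widehat\nu(L^{t+1}u)^2$. Then $u$ is a resonance, contrary to (b). Hence $F_x$ does not depend on $x$. The same identity shows that each $h_t$ is constant, and Lemma~\ref{lem:liouville} applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:nonatomic}}]
If $\Eat=\{0\}$, then $K_0=\bR^d$ by Lemma~\ref{lem:periods}, and all harmonic sequences are constant. If $\eta=\xi b$ and $\xi$ is not purely atomic, every $u\in\Eat$ has $\ip{L^ju}{b}=0$ for all $j$. Then $u=0$ by Remark~\ref{rem:rec}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:summable}}]
Let $\chi\in C_c^\infty(\bR^d)$ equal $1$ near the origin, and define $\psi_t\in L^1$ by $\widehat\psi_t(u)=\chi(L^{-t}u)$. The Fourier transform of $\psi_1-\psi_0$ has compact support away from the origin. By (W2), $\psi_1-\psi_0\in f_0*L^1$, with $f_0$ as in \eqref{eq:f0}. The change of variables $x\mapsto A^tx$ gives
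\[
\|(\psi_{t+1}-\psi_t)*\mu\|_1=\|(\psi_1-\psi_0)*\mu_t\|_1\leq C\delta_r(t).
\]
So $\psi_t*\mu$ converges in $L^1$, and the limit has Fourier transform $\widehat\mu$.
\end{proof}

\subsection{\textbf{Proofs of Subsection~\ref{ss:finite}}}\label{a:finite}
Feng and Yi \cite[Theorem~1.13]{FY} show, for a class of generalized Pisot systems, that $\widehat\mu$ does not vanish at infinity for any choice of positive weights. We need the following version.

\begin{lemma}\label{lem:arith}
Let $\nu$ have finite support. If there is a resonance but no lattice factor, then $\prod_{j\in\bZ}|\widehat\nu(L^jv)|>0$ for some $v\neq0$.
\end{lemma}

\begin{proof}
After a translation, $\nu=\sum_{a\in\mathcal D}p_a\delta_a$ with $p_a>0$ and $0\in\mathcal D$. Let $N=\#\mathcal D$. For a vector $u$ write
\[
\ip{L^ju}{a}=2\pi m_a(j)+\e_a(j),\qquad m_a(j)\in\bZ,\quad\e_a(j)\in(-\pi,\pi].
\]
We have $1-|\widehat\nu(v)|^2=\sum_{a,a'}p_ap_{a'}(1-\cos\ip v{a-a'})$. So $u\neq0$ is a resonance exactly when $\sum_{j\geq0}\e_a(j)^2<\infty$ for all $a$. In particular, the resonances and $0$ form a $\bZ[L]$-module.

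\smallskip
\emph{Step 1: an irreducible recurrence.}
Let $u$ be a resonance. The series $\sum_{j\geq0}m_a(j)z^j$ is the sum of a rational function and a function in the Hardy space $H^2$. By the Pisot--Salem--Cantor theorem \cite{Can}, a power series with integer coefficients that is a quotient of bounded analytic functions in the unit disc is rational. Thus one non-zero $R\in\bZ[z]$, applied to the shift, annihilates every $(m_a(j))_{j\geq0}$. Then $\ip{L^jR(L)u}{a}\to0$ for all $a$, and $R(L)u=0$ by Remark~\ref{rem:rec}.

Apply the irreducible factors of $R$ to $u$ one after another, and replace $u$ by the last non-zero vector obtained. We may then assume that $R$ is irreducible, of degree $k$ say. Note that $R(0)\neq0$. Applying $R$ to $\e_a$ gives a sequence in $2\pi\bZ$ that tends to zero. So $\e_a$ satisfies the recurrence $R$ from some index $j_0$ on, and decays exponentially as $j\to+\infty$. It also does so as $j\to-\infty$, where it eventually equals $\ip{L^ju}a$.

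If $R$ had no root in the open unit disc, every $\e_a$ would vanish from $j_0$ on. Remark~\ref{rem:lattice} would then give a lattice factor. So $R$ has such a root.

\smallskip
\emph{Step 2: distinct frequencies.}
Merge $a$ and $a'$, adding their weights, whenever $\ell(j):=\ip{L^ju}{a-a'}$ vanishes identically. This does not change $\widehat\nu$ on the span of the $L^ju$. We claim that the vectors
\[
\omega_a(j):=(\e_a(j),\dots,\e_a(j+k-1))
\]
are now pairwise distinct for all large $|j|$. For negative $j$ this holds because $\ell$ is a non-zero solution of the recurrence $R$, and so has no $k$ consecutive zeros. Suppose that $\omega_a(j)=\omega_{a'}(j)$ for some $j\geq j_0$ and $a\neq a'$. From $j$ on, $\ell/2\pi$ is then a non-zero integer sequence. Its minimal polynomial is rational and divides $R$, so it is proportional to $R$. It also divides the characteristic polynomial of $L$, which has no root in the unit disc. This contradiction proves the claim.

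\smallskip
\emph{Step 3: avoiding the zeros.}
Fix an integer $C\geq N$. Consider an exponential sum in one variable with at most $N$ terms, non-zero coefficients and distinct real frequencies. If the frequencies are small enough in terms of $N$ and $C$, the sum has fewer than $N$ zeros in $\{1,\dots,C\}$. Otherwise, normalize the vector of its $C$ values and let the frequencies tend to zero. A limit point is a non-zero vector annihilated by the $N$-th difference operator, that is, a polynomial of degree less than $N$ with $N$ zeros. By induction on $k$, such a sum in $k$ variables, with distinct and small enough frequency vectors, vanishes on at most a fraction $kN/C$ of $\{1,\dots,C\}^k$.

Choose $c,c'$ independently and uniformly in $\{1,\dots,C\}^k$, and put
\[
v=\sum_{i=0}^{k-1}\bigl(c_iL^iu+c_i'L^{i-n}u\bigr),\qquad\text{so that}\qquad
\widehat\nu(L^jv)=\sum_ap_a\,e^{\ii\ip c{\omega_a(j)}}\,e^{\ii\ip{c'}{\omega_a(j-n)}}.
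\]
Irreducibility of $R$ gives $\sum_ic_iL^iu\neq0$, so $v\neq0$ for large $n$. There is $J=O(\log C)$ such that $|\ip c{\omega_a(j)}|\leq1/2$ for all $a$, all $c$ and $|j|>J$. If both $|j|$ and $|j-n|$ exceed $J$, then $\widehat\nu(L^jv)$ has positive real part. If $|j|\leq J$, condition on $c$. By Step 2 and the preceding paragraph, $\widehat\nu(L^jv)$ vanishes with probability at most $kN/C$ once $n$ is large. The case $|j-n|\leq J$ is symmetric.

Take $C$ with $2(2J+1)kN<C$, and then take $n$ large. For some choice of $c,c'$ no factor $\widehat\nu(L^jv)$ vanishes. The factors tend to $1$ exponentially as $j\to\pm\infty$, so the product of their moduli is positive.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:finite}}]
Necessity follows from Theorem~\ref{thm:main}\,(1) and Remark~\ref{rem:lattice}. Conversely, assume full dimension and no lattice factor. If there were a resonance, Lemma~\ref{lem:arith} would give $v\neq0$ with $\inf_t|\widehat\mu_t(v)|>0$, in contradiction with Lemma~\ref{lem:dimension}. So there is none, and the process separates by Theorem~\ref{thm:main}\,(2).
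\end{proof}

\end{document}
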